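\documentclass[10pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cw}{\mathbf{cw}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\own}{\operatorname{own}}

\title{How Much Speed Replaces Omniscience in\\ Cooperative Computing on $k$-partite Task Graphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Suppose that $p$ processors must perform $t$ idempotent tasks of equal length, while an adversary splits them into groups and merges the groups again. The members of a group pool what they know about completed tasks, but they learn nothing about what other groups are doing at the same time. The adversary also fixes how many tasks each group has time for. A task may be performed only by a group that knows its prerequisites to be complete. The cost of a computation is its \emph{work}, the number of task executions with repetitions included.

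A long disconnection forces every scheduler to repeat tasks, so an on-line algorithm is measured against an off-line scheduler that knows the whole pattern of groups in advance. The known competitive ratios grow linearly with the \emph{computation width} $\cw$ of the pattern. The reason is that the on-line algorithm still has tasks left when the off-line scheduler finishes. The adversary then splits the network into $\cw$ pieces, and each piece performs those tasks separately.

This loss would disappear if the on-line processors were fast enough to finish whenever the off-line scheduler does. \emph{How fast is that?} For independent tasks a logarithmic speedup is enough, by coupon collecting. We show that dependencies change the answer completely. For a large fixed number $k$ of levels, with no bound on the number of processors, the worst task graph requires speed $t^{1-\Theta(1/k)}$. For comparison, speed $t$ lets a single processor perform every task in one step.

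\section{Our Results}

Georgiou, Russell and Shvartsman~\cite{GRS} introduced computation width and proved that Random Select ($RS$) is $(1+\cw/e)$-competitive for independent tasks. Kari, Russell and Shashidhar~\cite{KRS} added $k$-partite task graphs to the model. They studied the \emph{complete} ones, in which every task depends on the whole preceding level, and gave bounds linear in $\cw$ for the level-by-level algorithm Modified-$RS$. Both papers compare schedulers of equal speed.

Let $\sigma(G)$ be the least speed at which an on-line algorithm finishes the task graph $G$, with probability at least $1-1/t$, whenever an off-line schedule of speed $1$ does. The adversary is oblivious. Let $\sigma_k(t)$ be the maximum of $\sigma(G)$ over graphs with $t$ tasks and at most $k$ levels. Our main result is that, for every sufficiently large $k$ and all $t\ge t_0(k)$,
\[
t^{1-9/k}\;<\;\sigma_k(t)\;\le\;O\bigl(k^3\,t^{1-1/k}\log t\bigr).
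\]
The upper bound holds for all $k$ and $t$ (Theorem~\ref{thm:upper}). For two levels it is tight up to logarithmic factors, since $\sigma_2(t)=\Omega(\sqrt t/\log t)$ (Theorem~\ref{thm:small}). In contrast, on the complete graphs of~\cite{KRS}, Modified-$RS$ needs only speed $O(k\log t)$ (Theorem~\ref{thm:complete}).

These bounds also locate the speed at which computation width stops mattering. Fix a large $k$ and consider patterns whose width is polynomial in $t$. At a speed $s=O(t^{1-1/k}\log t)$, our algorithm is $(s+1)$-competitive on every $k$-level graph. At speed $t^{1-9/k}$, there is a graph on which every algorithm has ratio at least $\cw/(2t^k)$ (Theorem~\ref{thm:lower}). The latter bound uses at least $t^{3k}$ processors, and it is informative only when $\cw$ exceeds $t^k$. It holds even for algorithms that share random bits and see the entire history of their group.

Trading speed for knowledge of the future is an idea of Kalyanasundaram and Pruhs~\cite{KP}. Fern\'andez Anta, Georgiou, Kowalski and Zavou~\cite{FGKZ} applied it to independent tasks on processors that crash and restart. Bender and Phillips~\cite{BP} analyzed the random, redundant execution of task graphs on asynchronous processors. There the adversary controls speeds and does not partition the network. We know of no earlier bounds on speed for dependent tasks in partitionable networks.

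We borrow three ideas. Lemma~\ref{lem:ratio} uses the counting argument of~\cite{GRS}. Ranking a task by an order statistic of its ancestors comes from Papadimitriou and Yannakakis~\cite{PY}. The hard task graph is built with the deterministic coin tossing of Cole and Vishkin~\cite{CV,GPS}.

\section{Model and Definitions}

The first two definitions follow~\cite{GRS,KRS}.

\begin{definition}
A \textbf{$k$-level $t$-DAG} is a directed graph on $t$ tasks, partitioned into levels $1,\dots,k$, in which every edge goes from one level to the next. It is \textbf{complete} if all levels are nonempty and all such edges are present.
\end{definition}

The in-neighbors of a task $z$ are its \emph{prerequisites}. The other tasks from which $z$ can be reached, prerequisites included, are its \emph{ancestors}. We write ${\downarrow}z$ for the set consisting of $z$ and its ancestors.

\begin{definition}
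A \textbf{pattern}, or computational $(p,t)$-DAG, is a finite DAG in which each vertex $v$ has a quota $h(v)\in\{0,\dots,t\}$ and a nonempty group $g(v)\subseteq[p]$. The groups of the sources partition $[p]$. The group of each non-sink is partitioned into nonempty parts along its outgoing edges, and the group of each non-source is the disjoint union of the parts that arrive. Every maximal path has total quota at least $t$. The \textbf{computation width} $\cw$ is the largest size of an antichain of vertices that are all reachable from one vertex.
\end{definition}

We regard $v$ as a sequence of $h(v)$ \emph{steps}, so the pattern partially orders all steps. A task is \emph{known} if it was performed in a preceding step or earlier in the current step. A scheduler of \emph{speed} $s$ performs $s$ tasks in each step, one after another, and stops early only if all tasks are known. Each task it performs must be unknown and have all its prerequisites known.

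An \emph{off-line schedule} has speed $1$ and may depend on the whole pattern. The least work of such a schedule is $W_\OPT$. An \emph{on-line algorithm} knows $G$ and $p$. Its choices at $v$ may depend on a shared random string and on the isomorphism type of the predecessor graph of $v$, labeled with groups and quotas. The pattern is chosen before the random string. The expected work of an algorithm $A$ is $W_A$, and $A$ is \emph{$c$-competitive} if $W_A\le c\,W_\OPT$.

\begin{definition}
A step is \textbf{late} for an off-line schedule if the schedule knows all tasks at its start. An algorithm \textbf{keeps up with error $\delta$} if, for every pattern, every off-line schedule and every late step, it knows all tasks at the start of that step with probability at least $1-\delta$. We let $\sigma(G)$ be the least speed at which, for every $p$, some on-line algorithm keeps up on $G$ with error $1/t$.
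\end{definition}

\begin{lemma}\label{lem:ratio}
An algorithm of speed $s$ that keeps up with error $\delta$ is $(s+\delta\,\cw)$-competitive.
\end{lemma}

\begin{proof}
Fix an optimal schedule. Exactly $W_\OPT$ steps are not late, and they cost the algorithm at most $sW_\OPT$. Let $X_u$ be its work in a late step $u$.

Fix a step $b$ that is not late. By Dilworth's theorem, the late steps after $b$ can be covered by $\cw$ chains. On each chain the algorithm performs at most $t$ tasks, and with probability at least $1-\delta$ it performs none. Every late step is preceded by at least $t$ steps that are not late. Hence
\[
t\sum_{u\text{ late}}\Exp[X_u]\le\sum_{b\text{ not late}}\ \sum_{u>b,\ u\text{ late}}\Exp[X_u]\le W_\OPT\cdot\cw\cdot\delta t.\qedhere
\]
\end{proof}

\section{Lower Bounds and Algorithm Ranked-$RS$}

Our lower bounds use patterns of one form. Begin with a \emph{forest} of $M$ vertices of quota $1$, with edges directed toward the roots. Each source is a single processor, and every other vertex merges the groups of its in-neighbors. The unused processors form a further source of quota $0$. Merge this source and all roots at a vertex of quota $0$, and split the result into $w$ groups of quota $t$. This pattern has computation width $w$.

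We name the processors at the sources of the forest independently and uniformly from $[p]$. A deterministic algorithm is extended in an arbitrary legal way to predecessor graphs with repeated names. It then behaves independently on disjoint subtrees, and with the same distribution on isomorphic subtrees.

\begin{lemma}\label{lem:names}
Let $p\ge\max(w,M+1)$, and suppose that some off-line schedule performs every task within the forest. Suppose also that, under random names, every deterministic algorithm of speed $s$ leaves some task unperformed in the forest with probability at least $\gamma$. Then for every randomized algorithm $A$ of speed $s$ there is a pattern of width $w$ on which $A$ has error at least $\gamma'=\gamma-M^2/p$ and $W_A\ge(\gamma'w/M)\,W_\OPT$.
\end{lemma}

\begin{proof}
Names repeat with probability at most $M^2/p$. By averaging, some choice of distinct names makes $A$ miss a task with probability at least $\gamma'$. When it does, each of the $w$ final groups performs a task. The steps of those groups are late for the given schedule, so $W_\OPT\le M$.
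\end{proof}

\begin{theorem}\label{thm:small}
We have $\sigma_1(t)\ge(1-o(1))\ln t$ and $\sigma_2(t)=\Omega(\sqrt t/\log t)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:names} with $p$ large. For independent tasks, take a forest of $t$ isolated steps. Some task is performed by each step with probability at most $s/t$. It is missed with probability at least $(1-s/t)^t$, which exceeds $2/t$ if $s\le(1-\varepsilon)\ln t$ and $t$ is large.

For two levels, let $m=\lfloor\sqrt t\rfloor-1$. Take $m$ tasks, each with $m$ private prerequisites, and add isolated tasks to reach $t$. The forest is a copy of this graph. Let $s\le m/\ln m$. For some second-level task $z$, a source step performs at most $s/m$ prerequisites of $z$ in expectation.

A source step cannot perform $z$. Any other step can do so only if its $m$ sources performed at least $m-s$ prerequisites of $z$. Their contributions, divided by $s$, are independent variables in $[0,1]$ with total mean at most $1$. They must sum to at least $\lambda=\ln m-1$. By the Chernoff bound, this has probability at most $(e/\lambda)^\lambda=o(1/m)$. So $z$ is missed with probability $1-o(1)$.
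\end{proof}

\subsection{Lower Bound on a $k$-level task DAG}

\begin{theorem}\label{thm:lower}
For every sufficiently large $k$ and all $t\ge t_0(k)$, there is a $t$-DAG with at most $k$ levels and the following property. Let $w\ge1$ and $p\ge\max(w,t^{3k})$. For every on-line algorithm $A$ of speed at most $t^{1-9/k}$, there is a pattern of computation width $w$ on which $A$ has error $1-o(1)$ as $t\to\infty$, and
\[
W_A\ge\frac{w}{2t^k}\,W_\OPT .
\]
\end{theorem}

We first describe the plan. The tasks form blocks arranged in a tree. The tasks of a block have $D^a$ prerequisites in a child block, where $a\le N$ is the \emph{weight} of the tree edge and weight $N$ means complete dependence. For each block $x$ there is a gadget of steps in which an off-line schedule can perform any one task of $x$.

To show that the gadget of $x$ teaches an on-line algorithm little about a block $y$, we match each path below $x$ with a path below $y$. A matching edge may be lighter by one, and an edge of weight $0$ needs no match. A lighter edge could be exploited by having the steps one edge further down prepare the task. We prevent this by making the next edge complete. We need to do so for only boundedly many kinds of next edge at a time, because many independent gadgets rarely prepare the same task.

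We will take $x$ to be the root and $y$ its child. Each matching then adds one edge to the top of a path, and the tree must be closed under matching. The difficulty is to remove edges fast enough that the depth remains $O(N)$.

\subsubsection{A process on strings}

Fix a large integer $N$. Put $L=N^3$ and $J=\lceil\log_2(N+1)\rceil$. The \emph{colors} are $0,1,\dots,LN$, and a \emph{list} is a set of at most $L$ colors.

We use the following form of deterministic coin tossing~\cite{CV,GPS}. There are an integer $R=O(\log^*N)$ and a rule that assigns a value in $\{1,2,3\}$ to each vertex of any directed path properly colored with these colors. The value depends only on the sequence of colors of the vertex and its at most $R$ nearest predecessors. Adjacent vertices receive different values.

A \emph{link} is a record with four fields: an \emph{age}, a \emph{weight} in $\{0,\dots,N\}$, a set $Z$ of at most $LN$ colors, and a \emph{turn} in $\{1,2,3\}$. Its \emph{color} is the least color outside $Z$. A \emph{string} is a sequence of links, youngest first.

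The ages, starting from $0$, are cut into \emph{phases} $0,\dots,J-1$. Phase $j$ consists of eight consecutive intervals:
\[
\text{rest, sprint 0, rest, sprint 1, rest, sprint 2, rest, sprint 3.}
\]
Each rest has $(R+1)2^{j+1}$ ages and each sprint has $N+1$. A link that completes phase $J-1$ is \emph{retired} and stops aging. We also say that it has reached phase $J$.

A link is \emph{active} in exactly the following cases:
\begin{itemize}
\item it has the first age of sprint $c$, and $c$ is either $0$ or its turn;
\item it is in a sprint and has weight less than $N$;
\item it is retired, and so is the link just before it.
\end{itemize}

A \emph{round} takes a string $e_1\cdots e_m$ and arbitrary lists $S_1,\dots,S_m$. Ages, colors and activity are read from the input string. The links are processed in order. We say that $e_i$ is \emph{hit} if $e_{i-1}$ was lowered in this round and the color of $e_i$ belongs to $S_{i-1}$.
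\begin{itemize}
\item If $e_i$ is inactive or hit, it is \emph{reset}: its weight becomes $N$.
\item Otherwise, if its weight is $0$, it is \emph{removed}.
\item Otherwise it is \emph{lowered}: its weight drops by one. In sprint $0$ it also adds $S_i$ to its set $Z$.
\end{itemize}
A link that has the last age before sprint $1$ of phase $j$ also computes its turn. It takes the maximal run of links ending at itself in which consecutive ages differ by less than $2^{j+1}$, and applies the coin-tossing rule to the last at most $R+1$ colors of the run. (Extend the rule arbitrarily to improper colorings.) Finally, the unretired links age by one, a link entering a new phase empties $Z$, and a new link $\nu$ is placed in front. The link $\nu$ has age $0$, weight $N$, $Z=\emptyset$ and turn $1$.

A link that starts a sprint active is removed in the last round of that sprint unless it is hit. Once hit, it is inactive for the remainder of the sprint. It adds at most $N$ lists to $Z$ in one phase, so $|Z|\le LN$ is maintained.

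Let $\T$ be the set of strings obtainable from the empty string $\epsilon$ by finitely many rounds.

\begin{lemma}\label{lem:short}
Every string in $\T$ has at most $(8+o(1))N$ links, as $N\to\infty$.
\end{lemma}

\begin{proof}
Fix a sequence of rounds starting from $\epsilon$. We claim that any two links that reach phase $j$ were created at least $2^j$ rounds apart. This is clear for $j=0$. Assume it for some $j<J$.

Call two links \emph{close} if both reach phase $j$ and they were created fewer than $2^{j+1}$ rounds apart. Let $e,e'$ be close, with $e$ the younger. By the induction hypothesis, no link created between them reaches phase $j$. All such links have therefore been removed when $e'$ finishes the first rest of phase $j$. From then on, $e$ is directly before $e'$ as long as both exist. Moreover, while $e'$ is in sprint $c$, the link $e$ is in sprint $c$ or in the rest before it.

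Suppose that both survive sprint $0$. Then $e'$ was hit during that sprint. In that round $e$ was lowered, so $e$ was in sprint $0$ and added the color of $e'$ to its own set $Z$. The color of $e'$ does not change in that round or later in the phase. Thus $e$ and $e'$ leave sprint $0$ with different colors. Joining close pairs therefore arranges the survivors of sprint $0$ into properly colored paths.

When a link computes its turn, it is at the end of a rest of $(R+1)2^{j+1}$ ages. Its $R$ nearest predecessors on its path, as far as they exist, are in the same rest. They have finished sprint $0$, and no link is removed during a rest. So the link applies the rule to the correct part of its path. It follows that close links receive different turns.

Now suppose that close links $e,e'$ both reach phase $j+1$, and let $c$ be the turn of $e'$. Then $e'$ starts sprint $c$ active, and $e$ is inactive in every round that $e'$ spends in this sprint. So $e'$ is never hit and is removed. This contradiction proves the claim.

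Retirements are thus at least $2^J\ge N+1$ rounds apart. When a link $e$ retires, assume inductively that at most one older link remains. For the next $N+1$ rounds, $e$ is inactive. The older link is active and is not hit, so it is removed before the next retirement. Hence a string has at most two retired links.

Phase $j$ has $4(N+1)+8(R+1)2^j$ ages, and the ages of the links in it are at least $2^j$ apart. The length of a string is therefore at most
\[
2+\sum_{j<J}\Bigl(\frac{4(N+1)}{2^j}+8R+9\Bigr)\le 8N+O(R\log N).\qedhere
\]
\end{proof}

In particular, $\T$ is finite. What a round does to $e_i$ depends only on $e_1,\dots,e_i$ and $S_1,\dots,S_i$. So every nonempty prefix of an output is the output on a prefix of the input. By induction on the number of rounds, $\T$ is closed under prefixes. We view it as a tree with root $\epsilon$, in which a child extends its parent by one link. The \emph{weight} and \emph{color} of a nonempty string are those of its last link. The only child of $\epsilon$ is $\nu$.

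A \emph{position} is a tuple $\pi=(x;S_1,\dots,S_{|x|})$ with $x\in\T$. Let $y(\pi)\in\T$ be the output of the corresponding round. For a child $x'$ of $x$ and a list $S$, put $\pi_S=(x';S_1,\dots,S_{|x|},S)$. Whether the last link of $x'$ is reset, removed or lowered does not depend on $S$. Accordingly, exactly one of the following holds.
\begin{description}
\item[$\pi$ resets $x'$.] Every $y(\pi_S)$ is a child of $y(\pi)$ of weight $N$.
\item[$\pi$ removes $x'$.] The weight of $x'$ is $0$, and $y(\pi_S)=y(\pi)$.
\item[$\pi$ lowers $x'$.] The weight $a$ of $x'$ is positive, and every $y(\pi_S)$ is a child of $y(\pi)$ of weight $a-1$. Furthermore, $\pi_S$ resets every child of $x'$ whose color is in $S$.
\end{description}

\subsubsection{The task graph and the pattern}

Given a large $k$, put $N=\lfloor k/8.1\rfloor$. Let $\kappa$ be one more than the greatest length of a string in $\T$. By Lemma~\ref{lem:short}, we may assume that
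\[
\kappa\le k\le9N,\qquad N>270,\qquad 1.1/N<9/k .
\]
For the rest of this proof $k$ is fixed, $t\to\infty$, and implicit constants depend only on $k$. Let $r$ be the largest integer with $|\T|r^{30N}\le t$, and set
\[
D=r^{30},\qquad n=D^N,\qquad s=\frac{n}{Dr^3}=n^{1-1.1/N}.
\]
Since $n=\Theta(t)$, we have $s>t^{1-9/k}$ for large $t$. We need a standard expansion property of random bipartite graphs.

\begin{lemma}\label{lem:exp}
Let $d=D^a$ with $0\le a<N$, let $c=960N$, and let $r$ be large. There are $d$-element sets $P(1),\dots,P(n)\subseteq[n]$ such that every $B\subseteq[n]$ with $|B|\le n/r$ satisfies
\[
\bigl|\{z:|P(z)\cap B|\ge d/4\}\bigr|\le c|B|/d .
\]
\end{lemma}

\begin{proof}
For $d=1$ take $P(z)=\{z\}$. Otherwise $d\ge c$, and we choose the sets independently and uniformly. A given set has at least $d/4$ elements in $B$ with probability at most $2^dr^{-d/4}\le r^{-d/8}$. For $|B|=b\ge1$, put $u=\lfloor cb/d\rfloor+1$. Then $b,u\le ud/c$. The probability that some $B$ of size $b$ violates the bound is at most
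\[
n^{b+u}r^{-ud/8}\le r^{-ud/16}\le n^{-2b}.
\]
The sum over $b\ge1$ is less than $1$.
\end{proof}

For each $x\in\T$, take a block $V_x$ of $n$ tasks on level $\kappa-|x|$. If $x'$ is a child of $x$ of weight $a$, give each task of $V_x$ exactly $D^a$ prerequisites in $V_{x'}$. Use Lemma~\ref{lem:exp} if $a<N$, and use all of $V_{x'}$ if $a=N$.

Fix $z^*\in V_\epsilon$ and delete all tasks outside ${\downarrow}z^*$. We keep the name $V_x$ for what remains of a block. Every remaining task keeps all its prerequisites, so the bound of Lemma~\ref{lem:exp} still holds. Add isolated tasks to reach a total of $t$. This is the graph $G$.

A \emph{gadget of type $x$} is a tree of steps, defined recursively. For each child $x'$ of $x$, of weight $a$, its root has $D^a$ in-neighbors. These are the roots of disjoint gadgets of type $x'$, which we call its \emph{subgadgets}. For any $z\in V_x$, an off-line schedule can complete ${\downarrow}z$ in a gadget of type $x$ by assigning one prerequisite of $z$ to each subgadget.

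Our forest consists of one gadget of type $\epsilon$ and one isolated step for each isolated task. An off-line schedule performs all of $G$ in it. Each step has at most $|\T|n\le t$ in-neighbors, so $M\le kt^{k-1}+t\le t^k$.

\subsubsection{What a gadget can learn}

Fix a deterministic algorithm of speed at most $s$, and name the processors at random. For a gadget $\Gamma$, let $K(\Gamma)$ be the set of tasks performed in it. This set is closed under taking prerequisites. Let $\own(\Gamma)$ be the set of at most $s$ tasks performed at its root. Let $K_{x'}(\Gamma)$ be the union of $K(\Gamma')$ over its subgadgets $\Gamma'$ of type $x'$.

\begin{lemma}\label{lem:learn}
Let $\pi$ be a position with string $x$, let $y=y(\pi)$, and let $x'$ be a child of $x$. There is a fixed set $F(\pi,x')\subseteq V_y$ of size $O(n/r^2)$ with the following property. For a gadget $\Gamma$ of type $x$, there is a set $U(\pi,x')\subseteq V_y$, always of size $O(n/r^3)$, such that
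\[
K_{x'}(\Gamma)\cap V_y\subseteq F(\pi,x')\cup U(\pi,x')
\]
except with probability $O(n^{\kappa-|x|}r^{-L})$. The set $U(\pi,x')$ is a function of the names in the subgadgets of type $x'$, and this function is the same for all $\Gamma$. If $\pi$ resets $x'$, both sets are empty.
\end{lemma}

\begin{proof}
We use downward induction on $|x|$. Let $a$ be the weight of $x'$, and let $\Gamma'$ be one of the $D^a$ subgadgets of type $x'$. For a list $S$, write $V^S=V_{y(\pi_S)}$. Below, $x''$ ranges over the children of $x'$. If there are none, no induction hypothesis is needed.

There are $O(1)$ lists and children. So, except with probability $O(n^{\kappa-|x'|}r^{-L})$, the induction hypothesis gives
\begin{equation}\label{eq:ind}
K(\Gamma')\cap V^S\subseteq\own(\Gamma')\cup\bigcup_{x''}\bigl(F(\pi_S,x'')\cup U(\pi_S,x'')\bigr)\qquad\text{for all }S.
\end{equation}

\emph{Case 1: $\pi$ resets $x'$.} The right side of~\eqref{eq:ind} has $O(n/r^2)$ elements, which is fewer than $n$. Every task of $V_y$ has $n$ prerequisites in $V^S$. Hence $K(\Gamma')\cap V_y=\emptyset$.

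\emph{Case 2: $\pi$ removes $x'$.} Then $\Gamma'$ is the only subgadget of its type, and $V^S=V_y$. Take $S=\emptyset$ in~\eqref{eq:ind}. Let $F(\pi,x')$ be the union of the sets $F(\pi_S,x'')$. Let $U(\pi,x')$ be the union of $\own(\Gamma')\cap V_y$ and the sets $U(\pi_S,x'')$.

\emph{Case 3: $\pi$ lowers $x'$.} Put $d=D^{a-1}$. Each $z\in V_y$ has a set $P_S(z)$ of $d$ prerequisites in $V^S$. Let $B_S$ consist of the tasks that, for some $x''$, either lie in $F(\pi_S,x'')$ or lie in $U(\pi_S,x'')$ with probability greater than $1/r$. This is a fixed set. Its size is $O(n/r^2)$, so it is at most $n/r$. Define
\begin{align*}
F(\pi,x')&=\{z\in V_y:|P_S(z)\cap B_S|\ge d/4\text{ for some }S\},\\
U_{\Gamma'}&=\{z\in V_y:|P_S(z)\cap\own(\Gamma')|\ge d/4\text{ for some }S\}.
\end{align*}
By Lemma~\ref{lem:exp}, these sets have sizes $O(n/r^2)$ and $O(s/d)$. Let $U(\pi,x')$ be the union of $U_{\Gamma'}$ over the $Dd$ subgadgets of type $x'$. Its size is $O(sD)=O(n/r^3)$.

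Say that $x''$ \emph{helps} $z$ in $\Gamma'$ if, for some $S$,
\[
\bigl|\bigl(P_S(z)\setminus B_S\bigr)\cap U(\pi_S,x'')\bigr|\ge\frac{d}{4|\T|}.
\]
For each $S$ the left side has expectation at most $d/r$. By Markov's inequality, $x''$ helps $z$ with probability $O(1/r)$. These events are independent for different $x''$, because they depend on disjoint subgadgets of $\Gamma'$. So, except with probability $O(nr^{-L})$, every $z\in V_y$ has at most $L$ helpers.

Assume this and~\eqref{eq:ind}. Take $z\in K(\Gamma')\cap V_y$ outside $F(\pi,x')$, and let $S$ be the list of colors of its helpers. The position $\pi_S$ resets every helper $x''$, so $U(\pi_S,x'')=\emptyset$ for each of them. All $d$ tasks of $P_S(z)$ lie in $K(\Gamma')$. Fewer than $d/4$ of them lie in $B_S$. The sets $U(\pi_S,x'')$ of the non-helpers contain at most $d/4$ more. By~\eqref{eq:ind}, the rest lie in $\own(\Gamma')$. Thus $z\in U_{\Gamma'}$, as required.

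Since $\kappa-|x'|\ge1$, in every case the failure probability for one $\Gamma'$ is $O(n^{\kappa-|x'|}r^{-L})$. A union bound over the at most $n$ subgadgets of type $x'$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:learn} to the position with string $\epsilon$. Here $y=\nu$, and $\nu$ is also the only child of $\epsilon$. So the gadget of type $\epsilon$ performs only $O(n/r^2)$ tasks of $V_\nu$, except with probability
\[
O(n^\kappa r^{-L})=O\bigl(r^{270N^2-N^3}\bigr)=o(1).
\]
But $z^*$ has $n$ prerequisites in $V_\nu$. The isolated steps cannot perform $z^*$ either, since $s<n$. Thus $z^*$ is missed with probability $1-o(1)$. Now apply Lemma~\ref{lem:names} with $M\le t^k$ and $p\ge t^{3k}$.
\end{proof}

\subsection{Description and Analysis of Ranked-$RS$}

Algorithm Ranked-$RS$ selects random \emph{targets} and performs each one together with its unknown ancestors. The targets come from $O(k^2)$ sets computed in advance.

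For a set $A$ of tasks and an integer $\tau\ge1$, let
\[
A[\tau]=\{z:|{\downarrow}z\setminus A|\le\tau\}.
\]
A group that knows $A$ can complete any member of $A[\tau]$ by performing at most $\tau$ tasks. For $1\le i\le k$, put $\tau_i=\lfloor t^{(i-1)/k}\rfloor$. Define sets $A_{i,j}$ for $0\le j<i\le k$ by
\[
A_{i,0}=\emptyset,\qquad A_{i+1,j+1}=A_{i,j}[\tau_i].
\]
The operation $A\mapsto A[\tau]$ is monotone, so $A_{i,0}\subseteq A_{i,1}\subseteq\dots\subseteq A_{i,i-1}$ by induction.

Every task $z$ receives ranks $\rk_i(z)\in\{0,\dots,i-1\}$, starting with $\rk_1(z)=0$. If $z$ has fewer than $\tau_{i+1}$ ancestors, then $\rk_{i+1}(z)=0$. Otherwise $\rk_{i+1}(z)$ is one more than the $\tau_{i+1}$-th largest value of $\rk_i$ among its ancestors, counted with multiplicity. Let $X_j=\{z:\rk_k(z)=j\}$.

The algorithm has an integer parameter $\ell\ge1$. In each step it does the following, with all draws independent and uniform.
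\begin{enumerate}
\item[(a)] For each $0\le j<i<k$, it draws $\lceil\ell t/\tau_{i+1}\rceil$ targets from $A_{i+1,j+1}$. If $A_{i,j}$ is known at the start of the step, it completes them.
\item[(b)] For each nonempty $X_j$, it draws $\ell$ targets from $X_j$. If $A_{k,j}$ is known at the start of the step, it completes them.
\end{enumerate}
Spare capacity goes to arbitrary available tasks. The algorithm uses neither processor names nor shared randomness.

\subsubsection{Upper Bound for Ranked-$RS$ on a $k$-level task DAG}

\begin{theorem}\label{thm:upper}
Let $0<\delta<1$ and $\ell=\lceil\ln(kt^k/\delta)\rceil$. On every $k$-level $t$-DAG, Ranked-$RS$ runs at speed $s=\lfloor2k^2\ell\,t^{1-1/k}\rfloor$ and keeps up with error $\delta$. In particular, it is $(s+\delta\,\cw)$-competitive.
\end{theorem}

\begin{proof}
\emph{Speed.} We first show by induction on $i$ that
\begin{equation}\label{eq:cheap}
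z\in A_{i,\rk_i(z)}[\tau_i]\qquad\text{for every task $z$ of level at most $i$.}
\end{equation}
For $i=1$, the task has no ancestors. Let $z$ have level at most $i+1$. If $\rk_{i+1}(z)=0$, then $|{\downarrow}z|\le\tau_{i+1}$. Suppose that $\rk_{i+1}(z)=j+1$. By induction and monotonicity, every ancestor with $\rk_i\le j$ lies in $A_{i,j}[\tau_i]=A_{i+1,j+1}$. Fewer than $\tau_{i+1}$ ancestors have larger rank. This proves~\eqref{eq:cheap}.

Each target in (b) therefore costs at most $\tau_k\le t^{1-1/k}$. Each pair $(i,j)$ in (a) costs at most $\lceil\ell t/\tau_{i+1}\rceil\tau_i\le4\ell t^{1-1/k}$. The total is at most $(2k(k-1)+k)\,\ell t^{1-1/k}\le s$.

\emph{Error.} Fix a pattern and an off-line schedule. Let $\varepsilon_1=0$ and $\varepsilon_{i+1}=t\varepsilon_i+te^{-\ell}$, so that $\varepsilon_{k+1}\le kt^ke^{-\ell}\le\delta$. We claim that if the schedule performs $z$ in step $u$, then the algorithm knows $A_{i,\rk_i(z)}$ at the start of $u$, except with probability $\varepsilon_i$.

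There is nothing to prove when the rank is $0$, which includes the case $i=1$. Suppose that $\rk_{i+1}(z)=j+1$. In $\tau_{i+1}$ distinct steps before $u$, the schedule performs ancestors of $z$ with $\rk_i\ge j$. Fix these steps. By induction and monotonicity, the algorithm knows $A_{i,j}$ at the start of all of them, except with probability $t\varepsilon_i$. Together they draw at least $\ell t$ targets from $A_{i+1,j+1}$, regardless of what they know. These targets cover $A_{i+1,j+1}$, except with probability $te^{-\ell}$. A union bound proves the claim.

Finally, let $u$ be late. For each task $z$, fix a step $u_z$ before $u$ in which the schedule performs $z$. These steps are distinct. Except with probability $t\varepsilon_k$, the algorithm knows $A_{k,\rk_k(z)}$ at the start of $u_z$ for every $z$. The steps $u_z$ with $z\in X_j$ draw $\ell|X_j|$ targets from $X_j$, and so miss a given member with probability at most $e^{-\ell}$. Hence all tasks are known at the start of $u$, except with probability $\varepsilon_{k+1}\le\delta$. The competitive ratio follows from Lemma~\ref{lem:ratio}.
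\end{proof}

Complete graphs need much less speed. Recall that Modified-$RS$~\cite{KRS} always performs a uniformly random unknown task from the lowest incomplete level.

\begin{theorem}\label{thm:complete}
On every complete $k$-level $t$-DAG, Modified-$RS$ at speed $\ell=\lceil\ln(kt^k/\delta)\rceil$ keeps up with error $\delta$. In particular, it is $(\ell+\delta\,\cw)$-competitive.
\end{theorem}

\begin{proof}
Give each step, for each level, an infinite sequence of independent uniform tasks of that level. Implement Modified-$RS$ by taking the first unknown entry of the sequence for the lowest incomplete level. A step that starts with all levels below $i$ known ends with the first $\ell$ entries for level $i$ known.

With $\varepsilon_i$ as above, we claim that if an off-line schedule knows levels $1,\dots,i$ at the start of a step, then so does the algorithm, except with probability $\varepsilon_{i+1}$. This is trivial for $i=0$. Let level $i$ have $m$ tasks. The schedule performs them in $m$ distinct earlier steps. By completeness, it starts each of these with all lower levels known. So does the algorithm, except with probability $t\varepsilon_i$. The $\ell m$ entries of those steps cover level $i$, except with probability $te^{-\ell}$. This proves the claim, and the case $i=k$ gives the theorem.
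\end{proof}

\section{Conclusions}

We asked how much speed lets an on-line algorithm finish whenever an omniscient scheduler does, against an oblivious adversary with arbitrarily many processors. In the worst case the answer is $\Theta(\log t)$ for independent tasks, $t^{1/2+o(1)}$ for two levels, and $t^{1-\Theta(1/k)}$ for a large fixed number $k$ of levels. In particular, for no $\varepsilon>0$ does speed $t^{1-\varepsilon}$ suffice for all task graphs. Complete $k$-level graphs, although they have the most dependencies, need only speed $O(k\log t)$.

We have not determined the constant in the exponent, which our bounds place between $1$ and $9$. Also, the off-line schedule in Theorem~\ref{thm:lower} repeats tasks many times. We do not know whether the same speed is necessary on patterns with $W_\OPT=O(t)$.

\end{document}
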